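# A SHORT PROOF OF A CORRECTED LIMIT THEOREM FOR EXCHANGEABLY WEIGHTED BOOTSTRAPS OF MARTINGALE DIFFERENCE ARRAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouzebda and Limnios stated an almost sure uniform central limit theorem for exchangeably weighted bootstraps of martingale-difference arrays under uniformly integrable entropy. We show that the statement is false, even with convergence in probability, and we give a short proof of a corrected version. The weights and the entropy condition are unchanged, but we add a pathwise domination condition on the summands. For asymptotically negligible summands satisfying it, the bootstrap is consistent if and only if the sample covariances converge and the sample distances are asymptotically equicontinuous. The conclusion holds almost surely or in probability, according to the sense in which the hypotheses hold.

*2010 Mathematics Subject Classification.* Primary 60F17; Secondary 60F05, 62G09.

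*Key words and phrases.* Exchangeable bootstrap, martingale difference array, uniform entropy, symmetrization, counterexample.

## 1. Introduction and Motivation

This paper concerns the bootstrap of sums $\sum_{j\le j(n)}V_{nj}(f)$ of martingale differences indexed by a class of functions $\mathcal F$. The Gaussian limit of such a sum usually has an unknown covariance, and the resampling method of Efron, B. [7] offers a way to approximate its law from the data. For i.i.d. empirical processes the method was justified by Giné, E. and Zinn, J. [8], and it was extended to exchangeable weights by Mason, D. M. and Newton, M. A. [15] and Præstgaard, J. and Wellner, J. A. [18]. Kosorok, M. R. [13] treated sums of independent processes that need not be identically distributed, and Pauly, M. [16] treated finite-dimensional martingale-difference arrays. Bouzebda, S. and Limnios, N. [4, Theorem 3.1] stated the function-indexed martingale result. Their argument relies on [16] and on the uniform central limit theorem of Bae, J., Jun, D., and Levental, S. [2], and refers to [13] for its last part.

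That theorem cannot be proved as stated, because it is false. It fails for a countable, uniformly bounded class with $V_{nj}(f)=n^{-1/2}f(X_{nj})$, even if one asks only for convergence in probability (Example 3.4). We therefore prove a corrected theorem, for the same weights and under the same entropy condition. There are three corrections.

1. We assume that the increments of each summand are dominated pathwise by an $L_2$-distance, with a bounded total size (condition V.1 below). This is a real restriction. It holds for the usual empirical arrays, and it cannot be omitted.
2. We require convergence of covariances, and we replace the condition on conditional variances of increments by equicontinuity of the sample distances. For negligible summands satisfying V.1, both requirements are necessary.
3. Hypotheses that hold in probability give a conclusion in probability. For the almost sure conclusion we assume them almost surely.

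The proof rests on one observation: exchanging two weights does not change the law of the weight vector. A single exchange gives a differential equation for the characteristic function, and hence the finite-dimensional limits. Exchanges within disjoint pairs produce independent random signs, and hence tightness. Beyond elementary facts on weak convergence, the proof of consistency quotes only Dudley's entropy bound for Rademacher sums.

Section 2 fixes the notation and recalls the statement of [4]. Section 3 contains the corrected theorem, two corollaries and the counterexamples. Section 4 comments on their scope, and Section 5 gives the proofs.

## 2. Some Preliminaries and Notation

Let $\mathcal F$ be a class of measurable functions on $(\mathbb X,\mathcal X)$ with a finite measurable envelope $F$. For a measure $\gamma$, put $d_\gamma(f,g)=[\gamma(f-g)^2]^{1/2}$. Let
$$N(x)=\sup_\gamma N\big(x[\gamma(F^2)]^{1/2},\mathcal F,d_\gamma\big)$$
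be the uniform covering number, the supremum being over measures with $0<\gamma(F^2)<\infty$. We take the centers of the balls in $\mathcal F$, which costs at most a factor two in the radius. The entropy is *uniformly integrable* if
$$J(\eta):=\int_0^\eta\sqrt{\log N(x)}\,dx<\infty\qquad\text{for all }\eta>0. \tag{2.1}$$

Fix a nonrandom pseudometric $d$ for which $\mathcal F$ is totally bounded. Under (2.1) one may take any $d_\gamma$ with $\gamma(F^2)<\infty$, as in [4]. Let $B(\mathcal F)$ be the space of bounded functions on $\mathcal F$ with the supremum norm, and $U_B(\mathcal F,d)$ its subspace of uniformly continuous functions. We use the seminorm
$$\operatorname{osc}_\delta(z)=\sup_{d(f,g)<\delta}|z(f)-z(g)|.$$

Write $m=j(n)$, and let $V_{n1},\dots,V_{nm}$ be processes indexed by $\mathcal F$ on $(\Omega,\mathcal E,\mathbb P)$. Put
$$S_n(f)=\sum_{j\le m}V_{nj}(f),\qquad U_{nj}(f)=V_{nj}(f)-\frac{S_n(f)}m .$$
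The sample covariance and the modulus of the sample distance are
$$C_n(f,g)=\sum_{j\le m}U_{nj}(f)U_{nj}(g),\qquad r_n(\delta)=\sup_{d(f,g)<\delta}\Big[\sum_{j\le m}\big(U_{nj}(f)-U_{nj}(g)\big)^2\Big]^{1/2}.$$
The bootstrapped process is
$$\widehat S_n(f)=\sqrt m\sum_{j\le m}W_{nj}U_{nj}(f).$$
The weights live on a separate probability space, and $\mathbb P_W,\mathbb E_W$ refer to them with the data held fixed. With $\overline W_n$ their average, the assumptions of [4] are as follows.

- **W.1** $(W_{n1},\dots,W_{nm})$ is exchangeable.
- **W.2** $\max_j|W_{nj}-\overline W_n|\to0$ in probability.
- **W.3** $s_n^2:=\sum_j(W_{nj}-\overline W_n)^2\to1$ in probability.
- **W.4** $\sqrt m\,(W_{n1}-\overline W_n)\to\zeta$ in law, where $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=1$.

Let $Z$ be a centered Gaussian process on $\mathcal F$ with covariance $C$. We call the bootstrap *consistent for $Z$*, almost surely or in probability, if $Z$ has a version with paths in $U_B(\mathcal F,d)$ and
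$$\beta_n:=\sup_{h\in BL_1}\big|\mathbb E_Wh(\widehat S_n)-\mathbb Eh(Z)\big|\longrightarrow0$$
almost surely or in outer probability, respectively. Here $BL_1$ is the set of $1$-Lipschitz functions from $B(\mathcal F)$ to $[-1,1]$. Almost sure consistency says that $\widehat S_n\rightsquigarrow Z$ in $B(\mathcal F)$ for almost every sample; see [22, Section 1.12].

We treat these two *modes* of convergence together. For nonnegative quantities $Y_n(\delta)$ depending on the data, "$Y_n(\delta)\to0$ in the iterated limit" means, according to the mode,
$$\lim_{\delta\downarrow0}\limsup_nY_n(\delta)=0\ \text{ a.s.},\qquad\text{or}\qquad\lim_{\delta\downarrow0}\limsup_n\mathbb P^*\{Y_n(\delta)>\epsilon\}=0\ \text{ for all }\epsilon>0.$$

Suppose now that, for each $f$, the $V_{nj}(f)$ are square integrable martingale differences for filtrations $(\mathcal E_{nj})_{0\le j\le m}$. Write $\mathbb E_{n,j-1}$ for conditional expectation given $\mathcal E_{n,j-1}$, and put
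$$\sigma_n^2(f,g)=\sum_j\mathbb E_{n,j-1}\big(V_{nj}(f)-V_{nj}(g)\big)^2.$$
Theorem 3.1 of [4] asserts almost sure consistency under (2.1), W.1–W.4, finite-dimensional convergence of $S_n$ to $Z$, and the three conditions
$$\mathbb P^*\Big\{\sup_{f\ne g}\frac{\sigma_n^2(f,g)}{d_{\mu_n}(f,g)^2}\ge L\Big\}\to0\quad\text{for some random measures }\mu_n\text{ and a constant }L, \tag{2.2}$$
$$\sum_j\mathbb E_{n,j-1}V_{nj}(f)^2\to\sigma^2(f)\quad\text{in probability, for each }f, \tag{2.3}$$
$$\sum_j\mathbb E_{n,j-1}\big[V_{nj}(F)^2\,\mathbb 1\{V_{nj}(F)>\epsilon\}\big]\to0\quad\text{in probability, for each }\epsilon>0, \tag{2.4}$$
where the $\sigma^2(f)$ are positive constants. We call this list *the hypotheses of* [4].

Finally, we recall Dudley's bound [22, Lemma 2.2.7 and Corollary 2.2.8]. Throughout, $|\cdot|$ is the Euclidean norm and $\theta_1,\theta_2,\dots$ are independent symmetric signs. If $H\subset\mathbb R^q$ contains $0$ and $R=\sup_{a\in H}|a|<\infty$, then, with $c$ a universal constant,
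$$\mathbb E\sup_{a\in H}\Big|\sum_e\theta_ea_e\Big|\le c\int_0^R\sqrt{\log N(x,H,|\cdot|)}\,dx. \tag{2.5}$$

## 3. Main Result

Each of the following conditions can be read almost surely or in probability. In V.2 and V.3 the exceptional null set may depend on $f$ and $g$.

- **V.1** There are measures $\mu_{nj}$ on $(\mathbb X,\mathcal X)$, which may depend on the data, such that
$$|V_{nj}(f)-V_{nj}(g)|\le d_{\mu_{nj}}(f,g)\qquad\text{for all }f,g\in\mathcal F,$$
and the numbers $M_n=[\sum_j\mu_{nj}(F^2)]^{1/2}$ are finite and form a bounded sequence.
- **V.2** $\max_j|V_{nj}(f)|\to0$ for each $f$.
- **V.3** $C_n(f,g)\to C(f,g)$ for each $f,g$.
- **V.4** $r_n(\delta)\to0$ in the iterated limit.

**Theorem 3.1.** *Assume (2.1) and W.1–W.4. Fix one of the two modes, and suppose that V.1 and V.2 hold in that mode. Then the bootstrap is consistent for $Z$ in that mode if and only if V.3 and V.4 hold in that mode. In particular, if V.1–V.4 hold almost surely, then for almost every sample*
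$$\{\widehat S_n(f):f\in\mathcal F\}\rightsquigarrow\{Z(f):f\in\mathcal F\}\quad\text{in }B(\mathcal F).$$

The theorem does not assume the martingale property. That property serves to verify V.2 and V.3.

**Corollary 3.2.** *Assume (2.1), W.1–W.4, and V.1 in probability. Let the $V_{nj}(f)$ be square integrable martingale differences satisfying (2.3), with constants $\sigma^2(f)\ge0$, and*
$$\sum_j\mathbb E_{n,j-1}\big[V_{nj}(f)^2\,\mathbb 1\{|V_{nj}(f)|>\epsilon\}\big]\to0\quad\text{in probability, for all }f\text{ and }\epsilon>0. \tag{3.1}$$
*Then the bootstrap is consistent for $Z$ in probability if and only if V.4 holds in probability and*
$$\sum_j\mathbb E_{n,j-1}\big[V_{nj}(f)V_{nj}(g)\big]\to C(f,g)\quad\text{in probability, for all }f,g. \tag{3.2}$$

Condition (3.1) follows from (2.4) when $V_{nj}(F)$ is an envelope for the $V_{nj}(f)$. Under (3.1) and (3.2), the martingale central limit theorem [10, Chapter 3] identifies $Z$ as the finite-dimensional limit of $S_n$. Condition V.4 holds in probability whenever (2.2) holds with the observed sum $\sum_j(V_{nj}(f)-V_{nj}(g))^2$ in the numerator and $d(f,g)^2$ in the denominator.

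For stationary ergodic observations, V.1–V.4 can all be verified almost surely. Call a class *separable* if it has a countable subset that is dense for pointwise convergence.

**Corollary 3.3.** *Let $(X_j)$ be a stationary ergodic sequence in a Polish space, with marginal law $P$. Let $\mathcal F$ be a separable class of Borel functions satisfying (2.1) and $PF^2<\infty$. Put $V_{nj}(f)=n^{-1/2}f(X_j)$ for $j\le n$, and $d=d_P$. Under W.1–W.4, the bootstrap is almost surely consistent for the centered Gaussian process with covariance $P(fg)-Pf\,Pg$.*

When the $f(X_j)$ are martingale differences, $Pf=0$, and this is the almost sure conclusion asserted in [4].

### 3.1. Examples

For $V_{nj}(f)=n^{-1/2}f(X_{nj})$, the inequality in V.1 holds with $\mu_{nj}=\delta_{X_{nj}}/n$. For $V_{nj}(f)=n^{-1/2}(f(X_{nj})-P_{nj}f)$, where $P_{nj}$ is the conditional law of $X_{nj}$ given the past, it holds with $\mu_{nj}=2(\delta_{X_{nj}}+P_{nj})/n$. In both cases $M_n$ is bounded in probability if $n^{-1}\sum_j\mathbb EF(X_{nj})^2$ is bounded.

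The next three examples satisfy the hypotheses of [4] and violate its conclusion, for every choice of weights obeying W.1–W.4. In each, $m=n$ and $Z(f)=Z_0$ for all $f$, where $Z_0$ is a single standard normal variable. We write $\lambda$ for Lebesgue measure on $[0,1]$.

**Example 3.4** (The hypotheses of [4] do not give consistency in probability, even with V.1)**.** For each $n$ take an alphabet of $n^2$ letters, the alphabets being disjoint. Let $\mathcal T_n$ be the set of nonempty words of length at most $n$ in the $n$th alphabet. Call $w\in\mathcal T_n$ a *leaf* if its length $|w|$ is $n$. Let $A_w$ be the set of nonempty prefixes of the leaf $w$, and assign distinct Rademacher functions $\rho_w$ on $[0,1]$ to all the leaves.

Let $\mathbb X$ be the disjoint union of $\{\pm1\}\times\bigcup_n\mathcal T_n$ and $[0,1]$. The class $\mathcal F$ consists of a function $f_0$ and one function $f_w$ for each leaf:
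$$f_0(s,x)=s,\qquad f_w(s,x)=s\big(1+\mathbb 1_{A_w}(x)\big)\qquad\text{on the first part},$$
$$f_0=0,\qquad f_w=\rho_w/|w|\qquad\text{on }[0,1].$$
It is countable, with envelope $F=2$.

We first check (2.1). If two words lie in a common $A_w$, then every $A_{w'}$ containing the longer also contains the shorter. So these sets shatter no pair, and the restrictions of $\mathcal F$ to the first part have polynomial uniform covering numbers [22, Theorem 2.6.4]. On $[0,1]$, all but $\sum_{n\le1/x}n^{2n}$ of the functions have supremum norm below $x$. Hence $\log N(x)=O(x^{-1}\log(1/x))$ as $x\downarrow0$, which gives (2.1).

Let $Y_n$ be a uniform leaf of $\mathcal T_n$, independent of the signs $\theta_j$, and let $Y_{nj}$ be its prefix of length $j$. Put
$$X_{nj}=(\theta_j,Y_{nj}),\qquad\mathcal E_{nj}=\sigma(X_{n1},\dots,X_{nj}),\qquad V_{nj}(f)=n^{-1/2}f(X_{nj}).$$
The signs make these martingale differences. Each new letter is uniform, so $\mathbb P(Y_{nj}\in A_w\mid\mathcal E_{n,j-1})\le|w|^{-2}$; this probability is zero unless $|w|=n$. Thus, for $w\ne w'$,
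$$\sigma_n^2(f_w,f_{w'})\le|w|^{-2}+|w'|^{-2}=d_\lambda(f_w,f_{w'})^2,\qquad\sigma_n^2(f_w,f_0)\le|w|^{-2}=d_\lambda(f_w,f_0)^2.$$
So (2.2) holds with $\mu_n=\lambda$ and $L=2$. Condition (2.4) holds because $F$ is bounded. For each fixed $f$ and all large $n$ we have $V_{nj}(f)=\theta_j/\sqrt n$. This gives (2.3), the finite-dimensional convergence of $S_n$, and V.2 and V.3 almost surely. Also V.1 holds with $M_n=2$.

However, $V_{nj}(f_{Y_n})=2V_{nj}(f_0)$ for every $j$, so
$$\sup_f|\widehat S_n(f)-\widehat S_n(f_0)|\ge|\widehat S_n(f_0)|.$$
By Theorem 3.1 for the class $\{f_0\}$, the conditional law of the right side tends almost surely to that of $|Z_0|$. The Lipschitz functional on the left vanishes at $Z$. Hence $\liminf_n\beta_n>0$ almost surely.

The same inequality holds for $S_n$. So the uniform central limit theorem of [2] also fails, in the form quoted in [4, Theorem 2.3].

**Example 3.5** (V.1 cannot be omitted)**.** On $[0,1]$ let $f_k=1+a_k\rho_k$ for $k\ge3$, where $a_k=1/\log k$ and the $\rho_k$ are Rademacher functions. With $F=2$, covering in the supremum norm gives $\log N(x)=O(1/x)$. Let the $\chi_{jk}$ be independent of each other and of the signs, equal to $\pm1$ with probability $a_k^2/2$ each, and to $0$ otherwise. With the natural filtration in $j$, put
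$$V_{nj}(f_k)=n^{-1/2}\theta_j+n^{-1}\chi_{jk},\qquad V_{nj}(F)=2n^{-1/2}.$$
Then $\sigma_n^2(f_k,f_l)=d_\lambda(f_k,f_l)^2/n$, and the vector $(n^{-1}\chi_{jk})_{j\le n}$ has norm at most $n^{-1/2}$. So the hypotheses of [4] hold, and V.2–V.4 hold almost surely.

For each $n$, $\sum_k(a_k^2/2)^n=\infty$. By the Borel–Cantelli lemma, almost surely every vector in $\{\pm1\}^n$ occurs as $(\chi_{jk})_{j\le n}$ for some $k$. Therefore
$$\sup_{k,l}|\widehat S_n(f_k)-\widehat S_n(f_l)|\ge\frac2n\sum_j\big(1\wedge\sqrt n\,|W_{nj}-\overline W_n|\big).$$
The right side is at most $2$, and its mean tends to $2\mathbb E(1\wedge|\zeta|)>0$. The functional on the left vanishes at $Z$, so again $\liminf_n\beta_n>0$ almost surely.

**Example 3.6** (Hypotheses in probability do not give an almost sure conclusion)**.** Let $\mathcal F$ consist of the constant function $1$. Take independent events $B_n\in\mathcal E_{n0}$, independent of the signs, with $\mathbb P(B_n)=1/n$. Put $V_{nj}=n^{-1/2}\theta_j\mathbb 1_{B_n^c}$. The hypotheses of [4] hold, and V.1–V.4 hold in probability. Yet almost surely $\widehat S_n=0$ for infinitely many $n$.

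### 3.2. Comments

The closest earlier results are [13], [16] and [18]. The proof of Præstgaard, J. and Wellner, J. A. [18] covers all Donsker classes for i.i.d. data. It uses a rank central limit theorem and a multiplier inequality requiring an $L_{2,1}$ bound on the weights. Under uniform entropy, the weights can instead be absorbed into the measure $\gamma$, so second moments suffice. This is the idea behind the manageability condition of Pollard, D. [17], which is used in [13], and V.1 is what makes it available here.

The devices in Section 5 have known sources. Lemma 5.1 is a form of the permutation central limit theorem of Hájek, J. [9]. Our proof uses transpositions, as in applications of Stein's method such as Bolthausen, E. [3], in the characteristic function form associated with Tikhomirov, A. N. [21]. Roos, B. [20] gives a quantitative treatment by characteristic functions.

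In Lemma 5.2, averaging over pairings is due to Hoeffding, W. [11, Section 5], and symmetrization by exchanges within pairs appears in Dümbgen, L. [5]. Kim, I., Balakrishnan, S., and Wasserman, L. [12] combined the two for permuted U-statistics. Maillard, G. and Saumard, A. [14] use transpositions to prove concentration of bootstrap suprema around their means.

Example 3.4 exploits the gap between classical and sequential complexity studied by Rakhlin, A., Sridharan, K., and Tewari, A. [19]. Example 3.5 adapts the classical use of independent events to build pregaussian classes that are not Donsker; compare Durst, M. and Dudley, R. M. [6]. Corollary 3.3, unlike Theorem 3.1, depends on a substantial outside result: the uniform ergodic theorem of van Handel, R. [23], which extends that of Adams, T. M. and Nobel, A. B. [1].

## 4. Concluding Remarks

Once the data are fixed, the bootstrap depends on the observed increments and not on their conditional variances. Condition (2.2) controls only the latter, and Example 3.4 shows that the two need not be close uniformly over $\mathcal F$. Placing the hypotheses on the observed array repairs the statement. It also shortens the proof, since no martingale central limit theorem or martingale chaining is needed.

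Our results concern the conditional law of $\widehat S_n$. They do not assert that $S_n$ is asymptotically tight in $B(\mathcal F)$. An application to confidence bands must establish that separately.

## 5. Proof

We first normalize the weights. Conditions W.2 and W.3 force $m\to\infty$, so we may assume $m\ge2$. On $\{s_n>0\}$ put
$$\xi_j=\sqrt m\,(W_{nj}-\overline W_n)/s_n.$$
On $\{s_n=0\}$ let $\xi$ be an independent uniform rearrangement of a fixed vector with sum $0$ and sum of squares $m$. Then $\xi=(\xi_1,\dots,\xi_m)$ is exchangeable, and
$$\sum_j\xi_j=0,\qquad\sum_j\xi_j^2=m,\qquad\widehat S_n=s_nT_n,\quad\text{where }T_n=\sum_j\xi_jU_{nj}.$$
Hence $\mathbb E_W\xi_1^2=1$ and $\mathbb E_W\xi_1\xi_2=-1/(m-1)$. For $u\in\mathbb R^m$ with sum zero, this gives
$$\mathbb E_W\Big(\sum_j\xi_ju_j\Big)^2=\frac m{m-1}|u|^2. \tag{5.1}$$

By W.3 and W.4, $\xi_1\to\zeta$ in law. The second moments are equal, so the variables $\xi_1^2$ are uniformly integrable in $n$. Thus $D=\xi_1-\xi_2$ satisfies
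$$2\le\mathbb E_WD^2\le4,\qquad\tau(K):=\sup_n\mathbb E_W\big[D^2\mathbb 1\{|D|>K\}\big]\to0\quad\text{as }K\to\infty. \tag{5.2}$$

**Lemma 5.1.** *Assume W.1–W.4. For each $n$ let $u\in\mathbb R^m$ be nonrandom with sum zero. If $b:=\max_j|u_j|\to0$ and $|u|^2\to\sigma^2<\infty$, then $T=\sum_j\xi_ju_j$ converges in law to a centered normal variable of variance $\sigma^2$.*

*Proof.* Let $\varphi(t)=\mathbb E_We^{itT}$ and $\Delta_{jk}=(\xi_j-\xi_k)(u_j-u_k)$. Exchanging $\xi_j$ and $\xi_k$ turns $T$ into $T-\Delta_{jk}$, so
$$\mathbb E_W\big[\xi_je^{itT}\big]=\mathbb E_W\big[\xi_ke^{it(T-\Delta_{jk})}\big].$$
Average over $k$, multiply by $iu_j$ and sum over $j$. Since $\sum_k\xi_k=0$, we obtain
$$\varphi'(t)=\frac im\sum_{j,k}u_j\,\mathbb E_W\big[\xi_ke^{itT}(e^{-it\Delta_{jk}}-1)\big].$$
We replace $e^{-it\Delta_{jk}}-1$ by $-it\Delta_{jk}$. Because $\xi$ and $u$ both have sum zero,
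$$\sum_{j,k}u_j\xi_k\Delta_{jk}=\sum_{j,k}(\xi_j\xi_k-\xi_k^2)(u_j^2-u_ju_k)=-T^2-m|u|^2.$$
To bound the error, use $|e^{-ix}-1+ix|\le2|x|(1\wedge|x|)$ and $\sum_{j,k}|u_j||u_j-u_k|\le2m|u|^2$. Together with (5.1), this gives
$$\big|\varphi'(t)+t|u|^2\varphi(t)\big|\le|t||u|^2\Big(\frac1{m-1}+4\,\mathbb E_W\big[|\xi_2D|\,(1\wedge2b|tD|)\big]\Big).$$
By the Cauchy–Schwarz inequality, the last expectation is at most $2b|t|K^2+\tau(K)^{1/2}$ for every $K$. So the derivative of $e^{t^2|u|^2/2}\varphi(t)$ tends to zero uniformly on bounded intervals. Since $\varphi(0)=1$, it follows that $\varphi(t)\to e^{-t^2\sigma^2/2}$. $\square$

**Lemma 5.2.** *Assume (2.1) and W.1–W.4. For each $\epsilon>0$ there is a constant $\Lambda$, not depending on $n$, $\delta$ or the data, such that*
$$\mathbb E_W\operatorname{osc}_\delta(T_n)\le\epsilon M_n+\Lambda\,r_n(\delta)$$
*whenever the inequality in V.1 holds and $M_n<\infty$.*

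*Proof.* The data are fixed and each $V_{nj}$ is bounded on $\mathcal F$. Thus $T_n$ is a continuous function of $\xi$, and there is no measurability difficulty.

A *pairing* $\pi$ is a set of $\lfloor m/2\rfloor$ disjoint pairs $e=\{j<k\}$ in $\{1,\dots,m\}$. Put
$$D_e=\xi_j-\xi_k,\qquad a_e(f)=D_e\big(U_{nj}(f)-U_{nk}(f)\big),\qquad T_n^\pi=\sum_{e\in\pi}a_e.$$
Each pair belongs to the same proportion $p=\lfloor m/2\rfloor/\binom m2\ge1/m$ of the pairings. The identity
$$\sum_{j<k}(x_j-x_k)(y_j-y_k)=m\sum_jx_jy_j\qquad\text{when }\sum_jx_j=0 \tag{5.3}$$
shows that the average of $T_n^\pi$ over all pairings is $pmT_n$. Since $\operatorname{osc}_\delta$ is a seminorm and $pm\ge1$, it suffices to prove the bound for each $T_n^\pi$.

Fix $\pi$. Exchanging the two weights of a pair $e\in\pi$ reverses the sign of $D_e$ and leaves the other differences in $\pi$ unchanged. Hence $T_n^\pi$ has the law of $\sum_{e\in\pi}\theta_ea_e$, with signs independent of $\xi$. We condition on $\xi$ and apply (2.5) to
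$$H=\{a(f)-a(g):d(f,g)<\delta\},\qquad a=(a_e)_{e\in\pi}.$$

Since $U_{nj}-U_{nk}=V_{nj}-V_{nk}$, condition V.1 gives
$$|a(f)-a(g)|\le d_\gamma(f,g),\qquad\text{where }\gamma=2\sum_{e=\{j,k\}\in\pi}D_e^2(\mu_{nj}+\mu_{nk}).$$
Let $G^2=\gamma(F^2)$, and let $G_K^2$ be the contribution to $G^2$ of the pairs with $|D_e|>K$. If $G=0$ then $H=\{0\}$. Otherwise $H$ is covered by $N(x)^2$ balls of radius $2xG$, for every $x>0$. Treating the pairs with $|D_e|\le K$ and $|D_e|>K$ separately, and using $|f-g|\le2F$ for the latter, we also get
$$R=\sup_{h\in H}|h|\le\sqrt2\,K\,r_n(\delta)+2G_K.$$

Split the integral in (2.5) at $2\eta G$. It is then at most
$$2\sqrt2\,GJ(\eta)+R\sqrt{2\log N(\eta)}.$$
By (5.2), $\mathbb E_WG^2\le8M_n^2$ and $\mathbb E_WG_K^2\le2\tau(K)M_n^2$. So, for a universal constant $c'$,
$$\mathbb E_W\operatorname{osc}_\delta(T_n^\pi)\le c'\Big(J(\eta)+\sqrt{\tau(K)\log N(\eta)}\Big)M_n+c'K\sqrt{\log N(\eta)}\;r_n(\delta).$$
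Choose $\eta$ small and then $K$ large. $\square$

**Proof of Theorem 3.1.** For a finite set $\mathcal G\subset\mathcal F$, define $\beta_n(\mathcal G)$ like $\beta_n$, with both processes restricted to $\mathcal G$. Put
$$\alpha_n(\delta)=\mathbb E_W\big[2\wedge\operatorname{osc}_\delta(\widehat S_n)\big].$$

*Sufficiency.* By V.2 and V.3, Lemma 5.1 applies to every linear combination of the vectors $(U_{nj}(f))_{j\le m}$, $f\in\mathcal G$. The Cramér–Wold device and $s_n\to1$ then give $\beta_n(\mathcal G)\to0$. In the probability mode, this argument is applied along almost surely convergent subsequences. Next, Lemma 5.2 gives
$$\alpha_n(\delta)\le2\,\mathbb P_W(s_n>2)+2\epsilon M_n+2\Lambda\,r_n(\delta).$$
As $\epsilon$ is arbitrary, V.1 and V.4 imply that $\alpha_n(\delta)\to0$ in the iterated limit.

These two facts provide the required version of $Z$. Indeed,
$$\mathbb E\big[2\wedge\operatorname{osc}_\delta(Z|_{\mathcal G})\big]\le\alpha_n(\delta)+2\beta_n(\mathcal G).$$
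The left side is nonrandom. Letting $n\to\infty$ shows that it tends to zero along every sequence $(\delta_k,\mathcal G_k)$ with $\delta_k\downarrow0$, that is, uniformly in $\mathcal G$. By monotone convergence, $Z$ is almost surely uniformly continuous on a fixed countable dense subset of $\mathcal F$. Two-point sets $\mathcal G$ show that $Z$ is continuous in probability. Its continuous extension from the dense subset is therefore a version with paths in $U_B(\mathcal F,d)$.

Finally, let $\mathcal G$ be a finite $\delta$-net, and replace each $f$ by a point of $\mathcal G$ at distance less than $\delta$. This gives
$$\beta_n\le\alpha_n(\delta)+\beta_n(\mathcal G)+\mathbb E\big[2\wedge\operatorname{osc}_\delta(Z)\big].$$
Let $n\to\infty$ and then $\delta\downarrow0$. Consistency follows.

*Necessity.* We claim that there is $\kappa>0$ such that, for all $n$ and all $u\in\mathbb R^m$ with sum zero, $T=\sum_j\xi_ju_j$ satisfies
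$$\mathbb P_W\{|T|\ge\kappa|u|\}\ge\kappa. \tag{5.4}$$
By (5.3), some pairing $\pi$ has $\sum_{e\in\pi}(u_j-u_k)^2\ge|u|^2$. Exchanging the weights in all its pairs turns $T$ into $T-T^\pi$, where $T^\pi=\sum_{e\in\pi}D_e(u_j-u_k)$. Insert signs in $T^\pi$ as before. Khintchine's inequality $\mathbb E|\sum_e\theta_ex_e|\ge|x|/\sqrt3$ and Jensen's inequality give
$$2\,\mathbb E_W|T|\ge\mathbb E_W|T^\pi|\ge\frac1{\sqrt3}\,\mathbb E_W\Big[\sum_{e\in\pi}D_e^2(u_j-u_k)^2\Big]^{1/2}\ge\frac{\mathbb E_W|D|}{\sqrt3}\,|u|.$$
By (5.2), $\mathbb E_W|D|\ge1/K$ for any $K$ with $\tau(K)\le1$. Since $\mathbb E_WT^2\le2|u|^2$, the Paley–Zygmund inequality proves (5.4).

Now assume consistency. Once $\mathbb P_W(s_n<1/2)\le\kappa/2$, applying (5.4) to the vectors $u_j=U_{nj}(f)-U_{nj}(g)$ gives
$$\frac\kappa2\Big(2\wedge\frac\kappa2r_n(\delta)\Big)\le\alpha_n(\delta)\le2\beta_n+\mathbb E\big[2\wedge\operatorname{osc}_\delta(Z)\big].$$
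This proves V.4.

For V.3, take $u_j=U_{nj}(f)\pm U_{nj}(g)$. For almost every sample, $\max_j|u_j|\to0$ and $T$ converges in law to $Z(f)\pm Z(g)$; in the probability mode we again pass to subsequences. By (5.4), $|u|$ stays bounded. By Lemma 5.1, every limit point of $|u|^2$ equals $\mathbb E(Z(f)\pm Z(g))^2$. Polarization gives V.3. $\square$

**Proof of Corollary 3.2.** It suffices to prove V.2 and the equivalence of V.3 and (3.2). This is the standard comparison of observed and conditional variation [10, Chapter 2], which we include for completeness.

Let $Q_k\ge0$ be adapted and $A_k$ predictable and nondecreasing, both starting at zero, with $Q-A$ a martingale. Stopping just before $A$ exceeds $b$ and using Markov's inequality gives Lenglart's bound
$$\mathbb P(Q_m\ge a)\le b/a+\mathbb P(A_m>b). \tag{5.5}$$

Write $x_j=V_{nj}(f)$, $y_j=V_{nj}(g)$ and $B_j=\{|x_j|\vee|y_j|>\epsilon\}$, and put $\ell_j=(x_j^2\vee y_j^2)\mathbb 1_{B_j}$. By (3.1), $\sum_j\mathbb E_{n,j-1}\ell_j\to0$ in probability. By (5.5), so does $\sum_j\ell_j$. This proves V.2, and it shows that
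$$\sum_j\big(x_jy_j-\mathbb E_{n,j-1}[x_jy_j]\big)=\sum_j\big(x_jy_j\mathbb 1_{B_j^c}-\mathbb E_{n,j-1}[x_jy_j\mathbb 1_{B_j^c}]\big)+o_{\mathbb P}(1).$$
The sum on the right is a martingale with conditional variation at most $\epsilon^2\sum_j\mathbb E_{n,j-1}x_j^2$. Apply (5.5) to its square, use (2.3), and let $\epsilon\downarrow0$. The left side therefore tends to zero in probability.

Likewise, (5.5) and (2.3) show that $S_n(f)$ and $S_n(g)$ are bounded in probability. Hence
$$C_n(f,g)=\sum_jx_jy_j-\frac{S_n(f)S_n(g)}m=\sum_j\mathbb E_{n,j-1}[x_jy_j]+o_{\mathbb P}(1).\qquad\square$$

**Proof of Corollary 3.3.** Let $P_n$ be the empirical measure of $X_1,\dots,X_n$. The ergodic theorem gives V.1, with $\mu_{nj}=\delta_{X_j}/n$, and V.3. It also gives V.2, because for every $K$
$$n^{-1}\max_{j\le n}F(X_j)^2\le K^2/n+P_n\big(F^2\mathbb 1\{F>K\}\big).$$

For V.4 we use the following result [23, Theorem 1.3 and Corollary 1.4]. Let $\mathcal H$ be a separable, uniformly bounded class of Borel functions on a Polish space that is totally bounded in $L_1(Q)$ for every probability measure $Q$. Then $\sup_{h\in\mathcal H}|P_nh-Ph|\to0$ almost surely for every stationary ergodic sequence.

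The class $\mathcal H=\{(f-g)^2\mathbb 1\{F\le K\}:f,g\in\mathcal F\}$ is separable and bounded by $4K^2$. It is totally bounded in $L_1(Q)$ by (2.1), applied to the measure $\mathbb 1\{F\le K\}\,dQ$. Centering does not increase a sum of squares, so almost surely, for all $\delta>0$ and all integers $K\ge1$,
$$\limsup_nr_n(\delta)^2\le\limsup_n\sup_{d_P(f,g)<\delta}P_n(f-g)^2\le\delta^2+4P\big(F^2\mathbb 1\{F>K\}\big).$$
Letting $K\to\infty$ gives V.4, and Theorem 3.1 applies. $\square$
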